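# Squared binomials and the size of the discrete Farkas lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $Ax=b$, $x\in\mathbf N^n$, where $A$ is any integer matrix with $m$ independent rows. We show that it is solvable if and only if $z^b-1$ is a nonnegative combination of terms $z^u(z^{A_j}-1)$ and squares $(z^u-1)^2$, with $u$ in an explicit set. Up to a factor $2^{O(m)}$, the size of this set is almost linear in the normalized volume of $\mathrm{conv}\{0,A_1,\dots,A_n\}$ and logarithmic in $b$. The resulting linear program projects onto the integer hull. Suppose that the entries of $A$ are bounded by $H$ in absolute value, and that $n$ and $\log\|b\|_\infty$ are polynomial in $mH$. The program then has size $(\sqrt m\,H)^{(1+o(1))m}$ as $m\to\infty$, essentially the square root of the size given by the method of Jansen and Rohwedder. We prove unconditionally that, in this range, no extended formulation of the integer hull has a smaller worst-case exponent.

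**Key words:** Integer programming, Farkas lemma, duality, extended formulations

## 1 Introduction

This paper concerns the size of a linear program (LP) that can stand in for the integer program

$$\mathbf{P_d}:\qquad f_d(b,c):=\max\{c'x \mid Ax=b,\ x\in\mathbf N^n\}.$$

The starting point is the discrete Farkas lemma of Lasserre [21, Theorem 2]. For nonnegative data, it says that $\mathbf{P_d}$ is feasible exactly when

$$z^b-1=\sum_{j=1}^n Q_j(z)(z^{A_j}-1) \tag{1}$$

for polynomials $Q_j$ with nonnegative coefficients and degree at most $b^*=\sum_i b_i-\min_j\sum_iA_{ij}$. This is an LP in $n\binom{m+b^*}{m}$ variables, and it also describes the integer hull [20]. Negative entries are treated in [21, Corollary 2] when the linear relaxation is bounded.

Smaller LPs can be read off from later dynamic programs, by the general principle of [23]. Let $H\ge1$ be an integer bound on the absolute values of the entries of $A$, let $\Delta$ be the largest absolute value of an $m\times m$ minor, and put

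$$U:=(\sqrt m\,H)^m.$$

Hadamard's inequality gives $\Delta\le U$. Three approaches are relevant.

- The network of Eisenbrand and Weismantel [11] has $O(mH)^m\|b\|_1$ nodes. Euclidean Steinitz bounds [2, 24] bring the first factor down to about $U$. The factor $\|b\|_1$ remains, and proximity reduces it only to about $U$ as well.
- Jansen and Rohwedder [17] split solutions into halves. Up to logarithmic factors this gives size $2^{O(m)}U^2$, refined to $2^{O(m)}\Delta^2$ by Gribanov et al. [15]. Both papers decide feasibility faster by fast convolution, but that step does not produce an LP.
- One can process the binary digits of $x$ [9, 26], which takes $O(nH)^m$ states per digit. For $m=1$, Chan and He [7] obtain a running time near-linear in $nH$.

We show that adding squares of binomials to (1) preserves exactness and leads to size $U^{1+o(1)}$, as $m\to\infty$ with $n$ and $\log\|b\|_\infty$ polynomial in $mH$. We also show that this exponent is the right one.

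As for earlier lower bounds, Knop, Pilipczuk and Wrochna [18] exclude running time $2^{o(m\log m)}$ for $0/1$ matrices under the Exponential Time Hypothesis. The dependence on $H$ for fixed $m$ is treated, also conditionally, in [1, 17]. Pelleriti and Pokutta [25] prove unconditional bounds $2^{\Omega(n)}$ for extended formulations of knapsack polytopes. None of these results identifies the factor $m^{m/2}$.

### 1.1 Preliminaries

Throughout, $A\in\mathbf Z^{m\times n}$ has rank $m$ and columns $A_1,\dots,A_n$, and $b\in\mathbf Z^m$. Logarithms are to base 2, and $z^u=z_1^{u_1}\cdots z_m^{u_m}$ for $u\in\mathbf Z^m$. Let

$$X(b):=\{x\in\mathbf N^n\mid Ax=b\},\qquad P_I(b):=\mathrm{conv}\,X(b).$$

By Meyer's theorem [28, §16.2], the integer hull $P_I(b)$ is a polyhedron. If it is nonempty, its recession cone is $\{g\ge0\mid Ag=0\}$.

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set projects onto it. Its *size* is the number of inequalities.

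Our main parameter is the normalized volume

$$V:=m!\,\mathrm{vol}(K),\qquad K:=\mathrm{conv}\{0,A_1,\dots,A_n\}.$$

It is an integer, and $V\ge\Delta$. We write $\Delta_b$ for the largest absolute value of an $m\times m$ minor of $[A\,|\,b]$. Thus $\Delta\le\Delta_b\le U\max(1,\|b\|_\infty)$.

### 1.2 Summary of content

(a) Theorem 1 is a discrete Farkas lemma with at most $C_\varepsilon^mV^{1+\varepsilon}\log(2\Delta_b)$ monomials. It needs no sign or boundedness assumption, and it describes $P_I(b)$. The proof combines binary expansion with the pigeonhole argument of Eisenbrand and Shmonin [10].

(b) Corollary 1 gives an exact dual of $\mathbf{P_d}$ with the same number of variables. For feasibility, or for a single objective, Corollary 2 makes the size independent of $b$.

(c) Theorem 2 is a lower bound of $U^{1-\varepsilon}$ for all large $m$ and all $H\ge1$. Together with (a), it determines the optimal exponent when $n$ and $\log\|b\|_\infty$ are polynomial in $mH$. We do not determine the exponent for exponentially many columns.

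## 2 A discrete Farkas lemma with squares

### 2.1 The certificate

Let $W\subset\mathbf Z^m$ be a finite set containing $0$ and $b$. A *certificate for $b$ on $W$* is an identity of Laurent polynomials

$$z^b-1=\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1)+\sum_u q_u\,(z^u-1)^2,\qquad Q_j(z)=\sum_uQ_{ju}z^u, \tag{2}$$

with real coefficients $Q_{ju},q_u\ge0$. Here $Q_{ju}$ is present only if $u,u+A_j\in W$, and $q_u$ only if $u,2u\in W$.

Comparing coefficients turns (2) into an LP with $|W|$ equations and at most $(n+1)|W|$ nonnegative variables. We write $Q(\mathbf 1)$ for the vector with entries $Q_j(1,\dots,1)$.

Put $s:=5m+\lceil2\log V\rceil$, and for $L\in\mathbf N$ define

$$W(b,L):=\{0\}\cup\bigcup_{i=0}^L\Big((2^{-i}b-2sK)\cap\mathbf Z^m\Big). \tag{3}$$

**Theorem 1.** *Let $A\in\mathbf Z^{m\times n}$ have rank $m$, let $b\in\mathbf Z^m$, and let $W=W(b,L)$ with $L=\lfloor\log(s\Delta_b)\rfloor+1$. The following are equivalent:*

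(i) *$Ax=b$ has a solution in $\mathbf N^n$.*

(ii) *There is a certificate (2) for $b$ on $W$.*

*Moreover,*

$$P_I(b)=\{x\in\mathbf R^n\mid Ax=b,\ \ x\ge Q(\mathbf 1)\text{ for some certificate for $b$ on }W\}. \tag{4}$$

*For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$|W|\ \le\ 1+(L+1)\,V\binom{2s+m}{m}\ \le\ C_\varepsilon^m\,V^{1+\varepsilon}\log(2\Delta_b). \tag{5}$$

The proof is in Section 5.1. By (4), the integer hull has an extended formulation of size at most $(n+1)|W|+n$.

*Remark 1.* Like (1), identity (2) displays the classical Farkas condition. If $A'\lambda\ge0$ and $z_i=e^{\lambda_i}$, every term on the right is nonnegative, and hence $b'\lambda\ge0$.

### 2.2 A dual problem for $\mathbf{P_d}$

Let $\Pi(W,c)$ be the polyhedron of functions $\pi:W\to\mathbf R$ satisfying

$$\pi(0)=0,\qquad \pi(u+A_j)\ge\pi(u)+c_j,\qquad \pi(2u)\ge2\pi(u),$$

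where each inequality is imposed when both of its arguments lie in $W$.

**Corollary 1.** *Let $W$ be as in Theorem 1. Then $X(b)=\emptyset$ if and only if $\pi(b)<0$ for some $\pi\in\Pi(W,0)$. For every $c\in\mathbf R^n$ with $f_d(b,c)$ finite,*

$$f_d(b,c)=\min\{\pi(b)\mid\pi\in\Pi(W,c)\}. \tag{6}$$

So, of all the superadditivity conditions in the classical integer dual [29], only column steps and doublings inside $W$ are needed. Unlike the formula for $f_d(b,c)$ in [21, Theorem 1], equation (6) requires no regularity or uniqueness assumption.

A proximity argument in the manner of Cook et al. [8] removes $b$ from the size.

**Corollary 2.** *Let $x^*$ be an optimal vertex of $\max\{c'x\mid Ax=b,\ x\ge0\}$. Put*

$$x^0_j:=\max(0,\lceil x_j^*\rceil-sV),\qquad \hat b:=b-Ax^0,\qquad \widehat W:=W(\hat b,\lfloor\log(2sV)\rfloor+1).$$

*Then $X(b)\ne\emptyset$ if and only if there is a certificate for $\hat b$ on $\widehat W$. In that case*

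$$f_d(b,c)=c'x^0+\min\{\pi(\hat b)\mid \pi\in\Pi(\widehat W,c)\}.$$

*For every $\varepsilon>0$ we have $|\widehat W|\le C_\varepsilon^mV^{1+\varepsilon}$, with $C_\varepsilon$ depending only on $\varepsilon$.*

Both corollaries are proved in Section 5.2. To test feasibility, take $c=0$ and any vertex $x^*$.

## 3 The optimal size

### 3.1 The upper bound in terms of $\Delta$ and $H$

**Proposition 1.** *There is an absolute constant $C_0$ such that*

$$V\le\big(C_0\log(1+n/m)\big)^{m/2}\,\Delta. \tag{7}$$

*Consequently, for all $\varepsilon,C>0$ there is an $m_0$ with the following property. If $m\ge m_0$, and both $n$ and $\log(2+\|b\|_\infty)$ are at most $(mH)^C$, then formulation (4) has size at most $(\sqrt m\,H)^{(1+\varepsilon)m}$.*

The proof is in Section 5.3.

### 3.2 The lower bound

Call $D\subseteq\{1,\dots,n\}$ *blocking* if deleting the columns indexed by $D$ leaves a system with no nonnegative integer solution. The integer hull certifies this infeasibility through the valid inequality $\sum_{j\in D}x_j\ge1$. Our lower bound applies to every relaxation that gives such certificates, even with an exponentially small margin.

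**Theorem 2.** *For every $\varepsilon>0$ there are constants $m_0$ and $C$ such that the following holds for all integers $m\ge m_0$ and $H\ge1$. There exist $A\in\{-H,\dots,H\}^{m\times n}$ of rank $m$, with $n\le(mH)^C$, and $b\in\{0,1\}^m$, such that every extended formulation of $P_I(b)$ has size at least*

$$(\sqrt m\,H)^{(1-\varepsilon)m}.$$

*The same bound holds for every polyhedron $P\supseteq X(b)$ on which $\sum_{j\in D}x_j\ge2^{-m}$ is valid for all blocking sets $D$.*

The proof occupies Sections 5.4 and 5.5.

*Remark 2.* For these systems, $n$, $2^m$ and $\log(2\Delta_b)$ are all $U^{o(1)}$, and $V\le U^{1+o(1)}$ by (7). Hence the factor $V^{1+\varepsilon}$ in the size of (4) cannot be replaced by any fixed power of $V$ below $1$, whatever formulation is used.

### 3.3 Summary

The table lists sizes of formulations of $P_I(b)$ in the range of Proposition 1. Factors $U^{o(1)}$ are omitted.

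| Method | Size |
|---|---|
| Identity (1), nonnegative data [20, 21] | $\binom{m+b^*}{m}$ |
| Steinitz networks [11], with [2, 24] | $m^{m/2}H^m\,(1+\Vert b\Vert_1)$ |
| Splitting into halves [15, 17] | $m^mH^{2m}$ |
| Binary digits [9, 26] | $n^mH^m$ |
| **Theorem 1** | $m^{m/2}H^m$ |
| **Any formulation, worst case (Theorem 2)** | at least $(m^{m/2}H^m)^{1-\varepsilon}$ |

## 4 Conclusion

Squares of binomials can be added to the discrete Farkas lemma at no cost in exactness, and they reduce the dependence on $b$ from polynomial to logarithmic. When $n$ and $\log\|b\|_\infty$ are polynomial in $mH$, the resulting LP has the best possible exponent as $m\to\infty$.

For fixed $H$ and $n=2^{\Theta(m)}$, estimate (7) gives only $m^{(1+o(1))m}\log(2\Delta_b)$, which is the exponent already provided by [17]. Whether $m^{(1/2+o(1))m}\log(2\Delta_b)$ is attainable in that range remains open.

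## 5 Proofs

A *circuit* is a nonzero vector of $\ker A$ with minimal support. By Cramer's rule it can be scaled to an integer vector of maximum norm at most $\Delta$, and we always scale it so. Every $w\in\ker A$ is a positive combination of at most $|\mathrm{supp}\,w|$ circuits whose nonzero entries have the same signs as the corresponding entries of $w$.

### 5.1 Proof of Theorem 1

**Lemma 1.** *For $k\in\mathbf N$, every translate of $kK$ or of $-kK$ contains at most $V\binom{k+m}{m}$ integer points.*

*Proof.* By symmetry it suffices to treat $kK$. Triangulate $K$ using its vertices. The absolute determinants of the edge matrices $B$ of the simplices add up to $V$.

Fix a simplex and one of the $|\det B|$ cosets of $B\mathbf Z^m$ in $\mathbf Z^m$. After an affine change of coordinates, the points to be counted are the $\xi\in\mathbf Z^m$ with $\xi\ge y$ and $\sum_i(\xi_i-y_i)\le k$, for some $y\in\mathbf R^m$. Then $\xi-\lceil y\rceil$ lies in $\mathbf N^m$ and has coordinate sum at most $k$. There are $\binom{k+m}{m}$ such vectors. $\square$

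**Lemma 2.** *Every vertex $x$ of $P_I(b)$ satisfies $|\mathrm{supp}\,x|\le s-m$ and $\|x\|_\infty\le s\Delta_b$.*

*Proof.* Let $J=\mathrm{supp}\,x$ and $k=|J|$. As in [10], distinct subsets $J_1,J_2\subseteq J$ have distinct column sums, since otherwise both points $x\pm(\mathbf 1_{J_1}-\mathbf 1_{J_2})$ would lie in $X(b)$. All these sums belong to $kK$. By Lemma 1,

$$2^k\le V\binom{k+m}{m}\le V\,(4/3)^k\,4^m.$$

Since $\log(3/2)>1/2$, we get $k\le4m+2\log V\le s-m$.

Now consider the polyhedron $\{y\ge0\mid Ay=b,\ \mathrm{supp}\,y\subseteq J\}$. Write $x=y+\sum_i t_ig_i$, where $y$ is a convex combination of its vertices, the $g_i$ are at most $k$ nonnegative circuits, and $t_i\ge0$. Cramer's rule gives $\|y\|_\infty\le\Delta_b$. Each $t_i$ is less than $1$, since otherwise $x\pm g_i\in X(b)$. Therefore $\|x\|_\infty\le\Delta_b+k\Delta\le s\Delta_b$. $\square$

**Lemma 3.** *Let $L\in\mathbf N$, and let $x\in X(b)$ satisfy $|\mathrm{supp}\,x|\le s$ and $\|x\|_\infty<2^L$. Then there is a certificate for $b$ on $W(b,L)$ with $Q(\mathbf 1)=x$.*

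*Proof.* Put $y^i=\lfloor2^{-i}x\rfloor$ and $u^i=Ay^i$. Then $u^0=b$, $u^L=0$, and $d^i:=y^i-2y^{i+1}\in\{0,1\}^n$. We have

$$(z^{u^i}-1)-2(z^{u^{i+1}}-1)=(z^{u^i}-z^{2u^{i+1}})+(z^{u^{i+1}}-1)^2. \tag{8}$$

Pass from $2y^{i+1}$ to $y^i$ by adding the unit vectors of $d^i$ one at a time. This writes $z^{u^i}-z^{2u^{i+1}}$ as a sum of terms $z^{Ay}(z^{A_j}-1)$, one for each $j$ with $d^i_j=1$.

Every vector $y$ on this path, including its ends, satisfies $2y^{i+1}\le y\le y^i$. Thus $2^{-i}x-y$ has at most $s$ nonzero entries, all in $[0,2]$, and so $Ay\in2^{-i}b-2sK$. All exponents that occur therefore lie in $W(b,L)$.

Multiply (8) by $2^i$ and sum over $0\le i<L$. The left side telescopes to $z^b-1$. We obtain (2), with $Q(\mathbf 1)=\sum_i2^id^i=x$. $\square$

**Lemma 4.** *Suppose that (2) is a certificate for $b$ on any finite set $W$. Then $X(b)\neq\emptyset$ and $AQ(\mathbf 1)=b$. Every $x\ge Q(\mathbf 1)$ with $Ax=b$ lies in $P_I(b)$.*

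*Proof.* For a function $\pi:\mathbf Z^m\to\mathbf R$, apply the linear map $z^u\mapsto\pi(u)$ to (2). This gives

$$\pi(b)-\pi(0)=\sum_{j,u}Q_{ju}\big[\pi(u+A_j)-\pi(u)\big]+\sum_uq_u\big[\pi(2u)-2\pi(u)+\pi(0)\big]. \tag{9}$$

Linear functions $\pi$ yield $AQ(\mathbf 1)=b$.

Next let $\pi$ be the indicator of the semigroup $\Gamma:=A\mathbf N^n$. The left side of (9) is at most $0$, and every bracket is nonnegative. Hence $b\in\Gamma$, and every bracket with a positive coefficient vanishes. This has two consequences:

- if $q_u>0$, then $u\in\Gamma$;
- if $Q_{ju}>0$, then $u$ and $u+A_j$ are both in $\Gamma$ or both outside $\Gamma$.

Now let $c$ be any objective bounded above on $P_I(b)$. It is nonpositive on the recession cone, so $A'\lambda\ge c$ for some $\lambda\in\mathbf R^m$. Thus $f_d(\cdot,c)$ is finite on $\Gamma$ and vanishes at $0$. For $u\in\Gamma$ we have

$$f_d(u+A_j,c)\ge f_d(u,c)+c_j,\qquad f_d(2u,c)\ge2f_d(u,c).$$

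Take $\pi(u)=f_d(u,c)$ on $\Gamma$ and $\pi(u)=\lambda'u$ elsewhere. By the two consequences above, (9) gives $f_d(b,c)\ge c'Q(\mathbf 1)$. Also

$$c'(x-Q(\mathbf 1))\le\lambda'A(x-Q(\mathbf 1))=0.$$

So $x$ satisfies every inequality valid for the polyhedron $P_I(b)$. $\square$

*Proof of Theorem 1.* Lemma 4 gives (ii) $\Rightarrow$ (i) and the inclusion $\supseteq$ in (4).

By Lemmas 2 and 3, the right side of (4) contains every vertex of $P_I(b)$. It is convex, and it is closed under adding any $g\ge0$ with $Ag=0$. A nonempty $P_I(b)$ is pointed, so the reverse inclusion and (i) $\Rightarrow$ (ii) follow.

The first inequality in (5) comes from Lemma 1. For the second, note that $2s+m\le13m+4\log V$. With $t=(\log V)/m$, this gives

$$\binom{2s+m}{m}\le\big(e(13+4t)\big)^m\le\big(C'_\varepsilon\,2^{\varepsilon t/2}\big)^m=(C'_\varepsilon)^m\,V^{\varepsilon/2}.$$

Finally $L+1\le(2+\log s)\log(2\Delta_b)$, and $2+\log s\le(C''_\varepsilon)^mV^{\varepsilon/2}$. $\square$

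### 5.2 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Attach a multiplier $\pi(u)$ to the equation for the coefficient of $z^u$ in (2). Adding a constant to $\pi$ changes no term of (9), so we may assume $\pi(0)=0$. The first assertion is then the classical Farkas lemma applied to the LP (2).

By Lemmas 2–4, the maximum of $c'Q(\mathbf 1)$ over all certificates is $f_d(b,c)$. The dual of this LP is the minimization in (6). $\square$

*Proof of Corollary 2.* By Lemma 4, a certificate for $\hat b$ implies $X(\hat b)\ne\emptyset$. Hence it implies $X(b)\ne\emptyset$, and

$$c'Q(\mathbf 1)\le f_d(\hat b,c)\le f_d(b,c)-c'x^0. \tag{10}$$

Conversely, suppose $X(b)\neq\emptyset$, and let $\bar x$ be an optimal vertex of $P_I(b)$. By Lemma 2, the supports of $\bar x$ and $x^*$ together contain at most $s$ indices. Write $\bar x-x^*=\sum_it_ig_i$, with $t_i>0$ and at most $s$ circuits $g_i$ agreeing in sign with $\bar x-x^*$. Each point $x^*+t_ig_i$ is feasible for the linear relaxation, so $c'g_i\le0$.

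The integer point $x:=\bar x-\sum_i\lfloor t_i\rfloor g_i$ lies coordinatewise between $x^*$ and $\bar x$. It is therefore an optimal solution of $\mathbf{P_d}$, with at most $s$ nonzero entries and with $\|x-x^*\|_\infty\le s\Delta\le sV$. It follows that $0\le x_j-x^0_j\le2sV$ for all $j$.

Lemma 3, applied to $x-x^0$, gives a certificate on $\widehat W$ with equality in (10). LP duality gives the formula for $f_d(b,c)$. The bound on $|\widehat W|$ is obtained as for (5). $\square$

### 5.3 Proof of Proposition 1

We use two known facts.

- If $n\ge m$ points $a_j$ lie in the Euclidean unit ball of $\mathbf R^m$, then $\mathrm{conv}\{\pm a_j\}$ has volume at most $\big(C_1\sqrt{\log(1+n/m)}/m\big)^m$, where $C_1$ is absolute [3, 6, 12].
- The vectors $\pm A_j$ lie in the image of the unit ball under a linear map of absolute determinant at most $e^{m/2}\Delta$ [15, Lemma 19].

Together with $m!\le m^m$, these give (7).

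Now fix $C$ and let $m\to\infty$. Since $U^{1/m}\ge(mH)^{1/2}$, the quantities $n$, $\log(2\Delta_b)$, $2^{O(m)}$ and $(C_0\log(1+n/m))^{m/2}$ are all $U^{o(1)}$, uniformly in $H$. In particular $V\le U^{1+o(1)}$. The claim follows from (5), used with $\varepsilon/2$. $\square$

### 5.4 Three lemmas for the lower bound

The first lemma gives an inconsistent sparse linear system that looks consistent on any $(1-\theta)$-fraction of its variables. The use of a large prime field follows Beck and Impagliazzo [4]. The functional is of the type introduced by Grigoriev [16] and Schoenebeck [27].

For $a,h\in\mathbf F_p^k$, write $\chi_a(h)=\omega^{a\cdot h}$, where $\omega$ is a primitive $p$-th root of unity. For a vector $a$ over $\mathbf F_p$, let $|a|$ denote its number of nonzero entries.

**Lemma 5.** *For $0<\theta<1/4$ there are a prime $p$ and an integer $r$ with the following property. Let $k\ge\max(2r,8/\theta)$ be a multiple of $r$, and split $\{1,\dots,k\}$ into $r$ equal classes. Then there exist*

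- *sets $E_1,\dots,E_{2k}$, each containing exactly one index from every class;*
- *an inconsistent system of $2k$ linear equations in $h\in\mathbf F_p^k$, in which equation $e$ involves only variables indexed by $E_e$;*
- *a linear functional $\mathcal E$ on the complex functions on $\mathbf F_p^k$, with $|\mathcal E\chi_a|\le1$ for all $a$.*

*For each index set $I$ with $|I|\le(1-\theta)k$, the restriction of $\mathcal E$ to functions of $h_I$ is the expectation under a probability distribution. Under this distribution, every equation $e$ with $E_e\subseteq I$ holds with probability one.*

*Proof.* Put $\alpha=\theta/8$. Choose $p$ with $p^{\theta/4}\ge32$, and then $r$ with $\exp(\alpha r)\ge p$. Form each $E_e$ by choosing one index uniformly from each class. Let $\Xi\in\mathbf F_p^{2k\times k}$ have uniform entries in the positions $E_e$ of row $e$, and zeros elsewhere. All choices are independent.

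We claim that, with positive probability, every row vector $y\in\mathbf F_p^{2k}$ satisfies

$$\alpha k<|y|\le2\alpha k\quad\Longrightarrow\quad|y\Xi|>(1-\theta)k. \tag{11}$$

There are at most $4^kp^{\theta k/4}$ vectors $y$ in this range. Fix one, and call an index *touched* if it lies in some $E_e$ with $y_e\ne0$. If (11) fails for $y$, then at least $\theta k/2$ indices are untouched, or $y\Xi$ vanishes at $\theta k/2$ or more touched indices.

A given set of at least $\theta k/2$ indices is missed by one $E_e$ with probability at most $\exp(-\theta r/2)$. So the first event has probability at most $2^k\exp(-\alpha\theta rk/2)\le2^kp^{-\theta k/2}$. Given the sets $E_e$, the touched entries of $y\Xi$ are independent and uniform. So the second event also has probability at most $2^kp^{-\theta k/2}$. The total failure probability is at most $2\cdot8^kp^{-\theta k/4}<1$, which proves the claim.

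Fix $\Xi$ satisfying (11), and call $y$ *light* if $|y|\le\alpha k$. For $|I|\le(1-\theta)k$, property (11) shows that

$$Y_I:=\{y\text{ light}\mid \mathrm{supp}(y\Xi)\subseteq I\}$$

is a linear subspace.

A subspace of dimension $d$ contains a vector with at least $d$ nonzero entries, so $\dim Y_\emptyset\le\alpha k$. The left kernel of $\Xi$ has dimension at least $k$. We can therefore choose $\beta\in\mathbf F_p^{2k}$ orthogonal to $Y_\emptyset$ but not to the whole left kernel. The system $\Xi h=\beta$ is then inconsistent.

Define $\mathcal E\chi_a=\omega^{y\beta}$ if $|a|\le(1-\theta)k$ and $a=y\Xi$ for some light $y$. Otherwise put $\mathcal E\chi_a=0$. This is well defined, because by (11) two choices of $y$ differ by an element of $Y_\emptyset$.

Let $|I|\le(1-\theta)k$. The equations $(y\Xi)h=y\beta$, $y\in Y_I$, involve only $h_I$. They are consistent because $\beta$ is orthogonal to $Y_\emptyset$. The uniform distribution on their solutions gives each $\chi_a$ with $\mathrm{supp}\,a\subseteq I$ the expectation $\mathcal E\chi_a$. Unit vectors are light, so these equations include each original equation with $E_e\subseteq I$. $\square$

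Let $F(h)$ be the number of equations violated by $h$. Then

$$1\le F\le2k,\qquad \mathcal EF=0,\qquad \mathcal E1=1.$$

Let $\Sigma$ be a set of $M\ge2$ symbols. A *table* is a tuple $\tau$ of maps $\tau_1,\dots,\tau_k:\Sigma\to\mathbf F_p$. For $v\in\Sigma^k$, put $\tau(v)=(\tau_i(v_i))_i$.

The next lemma follows the lifting method of [13, 14, 19]. We give a full proof because we need an exponent close to $k$.

**Lemma 6.** *In the setting of Lemma 5, let $N=\lceil k\log M\rceil$, and assume $2Nkp\le M^{\theta/4}$. Suppose that $\delta>0$ and that*

$$F(\tau(v))-\delta=\sum_{i=1}^{\rho}\varphi_i(\tau)\psi_i(v)\qquad\text{for all }\tau,v, \tag{12}$$

*with nonnegative functions $\varphi_i,\psi_i$. Then*

$$\delta\le6k\,p^kM^{-\theta^2k/4}+4\rho k\,p^{2k}M^{-(1-3\theta)k}. \tag{13}$$

*Proof.* Let $\tau$ and $v$ be independent and uniform, so that $\tau(v)$ is uniform. For a function $G(\tau,v)\ge0$, define

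$$\overline G(h)=\mathbf E[G\mid\tau(v)=h].$$

Each Fourier coefficient of $\overline G$ has modulus at most $\mathbf EG$. Hence

$$|\mathcal E\overline G|\le p^k\,\mathbf EG. \tag{14}$$

We show that if $G$ is the indicator of a rectangle $\mathcal T\times\mathcal Y$, then

$$\mathrm{Re}\,\mathcal E\overline G\ge-3p^kM^{-\theta^2k/4}\,\mathbf EG-2p^{2k}M^{-(1-3\theta)k}. \tag{15}$$

*Step 1: partition of the rectangle.* Start with $Y=\mathcal Y$. While $|Y|\ge M^{3\theta k}$, choose an inclusion-maximal index set $I$ for which some value $v_I^0$ is taken by a fraction at least $M^{-\theta|I|}$ of $Y$. Such a set exists, since the empty set qualifies. Remove from $Y$ the piece $Y'=\{v\in Y\mid v_I=v_I^0\}$.

By maximality, a uniform $v\in Y'$ satisfies

$$\Pr(v_J=w)\le M^{-\theta|J|}\qquad\text{for all $J$ disjoint from $I$ and all }w\in\Sigma^J. \tag{16}$$

Also $M^{k-|I|}\ge|Y'|\ge M^{3\theta k-\theta|I|}$, which implies $|I|\le(1-2\theta)k$.

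By (14), the set $Y$ left at the end contributes at most $p^kM^{-(1-3\theta)k}$ in modulus to $\mathcal E\overline G$.

For each piece $Y'$, split $\mathcal T$ into sets $\mathcal T_\zeta$ according to the value $\zeta=(\tau_i(v_i^0))_{i\in I}$. Let $\sigma$ denote the density of $\mathcal T_\zeta$ among all tables. By (14), the rectangles $\mathcal T_\zeta\times Y'$ with $\sigma<2^{-2N}$ contribute at most $p^{2k}2^{-2N}\le p^{2k}M^{-k}$ in total.

These two contributions account for the last term of (15).

*Step 2: Fourier decay.* Let $G'$ be the indicator of a remaining rectangle $\mathcal T_\zeta\times Y'$, so that $\sigma\ge2^{-2N}$. Fourier inversion in the coordinates outside $I$ gives

$$\overline{G'}(h)=p^{|I|}\,(\mathbf EG')\,\mathbf 1[h_I=\zeta]\sum_{a:\ a_I=0}\gamma_a\chi_a(h). \tag{17}$$

Here $\gamma_a$ is the mean over $\tau\in\mathcal T_\zeta$ of $Z_a(\tau):=\mathbf E_{v\in Y'}\,\chi_{-a}(\tau(v))$. In particular $\gamma_0=1$.

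For $a\ne0$, expand $\mathbf E_\tau|Z_a|^{2N}$, with $\tau$ uniform over all tables, using independent samples $v^1,\dots,v^{2N}$ from $Y'$. For fixed samples, the average over $\tau$ has modulus at most $1$. It vanishes if, for some $i\in\mathrm{supp}\,a$, a symbol occurs exactly once among $v_i^1,\dots,v_i^{2N}$. Otherwise, for each such $i$, at least $N$ of these symbols repeat an earlier one.

For each pair $(i,l)$ with $i\in\mathrm{supp}\,a$, record either that $v_i^l$ is new or the first earlier sample that it repeats. There are at most $(2N)^{2N|a|}$ possible records. Applying (16) to the samples one after another shows that a record with at least $N|a|$ repetitions has probability at most $M^{-\theta N|a|}$. Hölder's inequality now gives

$$|\gamma_a|\le\sigma^{-1/(2N)}\big(\mathbf E_\tau|Z_a|^{2N}\big)^{1/(2N)}\le2\,\big(2NM^{-\theta/2}\big)^{|a|}.$$

Put $\eta=M^{-\theta/4}$, so that $\eta\le1/4$. At most $(kp)^j$ vectors $a$ have $|a|=j$. Hence

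$$\sum_{|a|=j}|\gamma_a|\le2\eta^j\qquad(j\ge1). \tag{18}$$

*Step 3: applying $\mathcal E$.* If $|a|\le\theta k$, then $\mathbf 1[h_I=\zeta]\chi_a$ depends on at most $(1-\theta)k$ variables. Lemma 5 then gives

$$\big|\mathcal E(\mathbf 1[h_I=\zeta]\chi_a)\big|\le\mathcal E\,\mathbf 1[h_I=\zeta].$$

Since $\sum_{j\ge1}2\eta^j<1$, the terms of (17) with $|a|\le\theta k$, including $a=0$, together contribute a nonnegative real part.

For the other terms we use $|\mathcal E(\mathbf 1[h_I=\zeta]\chi_a)|\le1$. This holds because the moduli of the Fourier coefficients of this function sum to $1$. By (18),

$$\mathrm{Re}\,\mathcal E\overline{G'}\ge-3p^k\eta^{\theta k}\,\mathbf EG'.$$

Summing over the remaining rectangles proves (15).

*Step 4: summation.* Each product $\varphi_i\psi_i$ in (12) has maximum at most $2k$. By taking level sets of the two factors, we can write it as its maximum times an average of rectangle indicators. Apply (15) to these indicators and sum over $i$.

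The left side of (12) has expectation at most $2k$. Its conditional expectation given $\tau(v)=h$ is $F(h)-\delta$, and $\mathcal E(F-\delta)=-\delta$. This gives (13). $\square$

The last lemma is a version of Lindström's construction of detecting matrices [22]. Such matrices were applied to integer programming in [18]. The lemma is the source of the factor $\sqrt m$.

**Lemma 7.** *Let $0<\theta<1/4$, let $\mu$ be sufficiently large in terms of $\theta$, and let $H\ge1$. Put $g=\lceil(1-\theta)\mu\rceil$ and $q=\lceil H\mu^{1/2-\theta}\rceil$. There are linear forms $\Lambda_1,\dots,\Lambda_g$ on $\mathbf Z^\mu$, and vectors $w_i(a)\in\{0,\dots,H\}^\mu$ for $1\le i\le g$ and integers $0\le a<q$, such that*

$$w_i(0)=0,\qquad\Lambda_i(w_i(a))=a,\qquad\Lambda_i(w_{i'}(a))=0\quad\text{for }i'<i. \tag{19}$$

*Proof.* Choose $\nu$ with $\theta\mu/4<2^\nu\le\theta\mu/2$. Disjoint blocks of $2^\nu$ coordinates cover at least $(1-\theta/2)\mu$ coordinates. Index the coordinates of each block by the subsets $T$ of $\{1,\dots,\nu\}$.

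For large $\mu$, at least a fraction $1-\theta/2$ of the subsets $S$ satisfy $|S|\ge(1-\theta)\nu/2$, and each such $S$ has $2^{|S|-1}\ge\mu^{1/2-\theta}$. Select $g$ distinct pairs consisting of a block and such a set, and number them in order of nondecreasing $|S|$.

For the $i$-th pair, define

$$\Lambda_i(w)=\sum_{T\subseteq S}(-1)^{|T|}w_T,$$

using the coordinates of its block. Since $a\le H2^{|S|-1}$, we can give the even subsets of $S$ weights in $\{0,\dots,H\}$ with total $a$. Give the odd subsets weight $0$. Let coordinate $T$ of $w_i(a)$ be the weight of $T\cap S$, and let $w_i(a)$ vanish on the other blocks.

The first two identities in (19) are immediate, as is the third for pairs in different blocks. If $i'<i$ belongs to the same block, its set $S'$ omits some element of $S$. Pairing the subsets $T\subseteq S$ that differ only in this element gives $\Lambda_i(w_{i'}(a))=0$. $\square$

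### 5.5 Proof of Theorem 2

We construct a system whose solutions correspond to the words $v\in\Sigma^k$, with $M^k$ close to $U$.

*Step 1: parameters.* Fix an integer $\ell\ge\max(28,16/\varepsilon)$. Put $\theta=1/\ell$ and $R=\ell^2+5\ell+4$, and take $p,r$ from Lemma 5. These constants depend only on $\varepsilon$. Let

$$\mu=\Big\lfloor\frac m{r(R+3)}\Big\rfloor,$$

take $g$ and $q$ from Lemma 7, and put

$$k=rg,\qquad B=q^\ell,\qquad\Sigma=\{0,\dots,B-1\}^\ell,\qquad M=|\Sigma|=q^{\ell^2}.$$

All estimates below hold for $m\ge m_0(\varepsilon)$, uniformly in $H$.

Since $q\ge\mu^{13/28}$, we have $2k\le q^3$ and $\ell\le q$. With $N$ as in Lemma 6,

$$2Nkp\le4k^2\ell^2p\log q\le q^7\le M^{\theta/4}.$$

So the size hypothesis of Lemma 6 is satisfied.

Next, $\ell^2/(R+3)\ge1-6\theta$ gives $\ell^2k\ge(1-8\theta)m$. Also $q\ge(\sqrt m\,H)^{1-4\theta}$. Hence

$$M^k\ge U^{1-12\theta}. \tag{20}$$

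*Step 2: code rows.* Take $R$ copies of Lemma 7 on disjoint coordinates, one for each base-$q$ digit, and combine their forms with weights $1,q,\dots,q^{R-1}$. This extends (19) to all $0\le a<q^R$.

Repeat this on $r$ disjoint sets of coordinates, one for each class of $g$ consecutive indices. We obtain forms $\Lambda_i$ and vectors $w_i(a)\in\{0,\dots,H\}^{rR\mu}$ satisfying (19) for $1\le i\le k$ and $0\le a<q^R$. Vectors belonging to different classes have disjoint supports.

Take the sets $E_e$ and the equations of Lemma 5 for these classes. Let $d_i\le2k$ be the number of sets $E_e$ containing $i$. For $i\in E_e$, let $j(i,e)\in\{1,\dots,d_i\}$ be the position of $e$ among them.

*Step 3: encoding of symbols.* We use Behrend's convexity device [5], applied to consistency checking as in [1]. For $v\in\Sigma$ with coordinates $v[1],\dots,v[\ell]$, put

$$\kappa(v)=\sum_{t=1}^{\ell}v[t]\,(2kB)^{t-1}+\|v\|_2^2\,(2kB)^\ell.$$

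Then $0\le2k\,\kappa(v)<\ell(2k)^{\ell+1}B^{\ell+2}\le q^R$. Moreover, for $d\le2k$,

$$\kappa(v^1)+\dots+\kappa(v^d)=d\,\kappa(v)\quad\Longrightarrow\quad v^1=\dots=v^d=v. \tag{21}$$

Indeed, there are no carries in the first $\ell$ digits to base $2kB$. So $\sum_lv^l=dv$ and $\sum_l\|v^l\|_2^2=d\|v\|_2^2$, which give $\sum_l\|v^l-v\|_2^2=0$.

*Step 4: the system.* There are $rR\mu$ code rows, with right-hand side $0$. There are also $3k$ selection rows, with right-hand side $1$: one for each index $i$ and one for each equation $e$. The total is at most $r(R+3)\mu\le m$. The columns are of two kinds.

- For each $i$ and each $v_i\in\Sigma$, there is a column whose selection part is the unit vector of row $i$. Its code part is $-w_i(d_i\kappa(v_i))$.
- For each $e$ and each $(v_i^e)_{i\in E_e}\in\Sigma^{E_e}$, there is a column whose selection part is the unit vector of row $e$. Its code part is

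$$\sum_{i\in E_e}\Big[w_i\big(j(i,e)\,\kappa(v_i^e)\big)-w_i\big((j(i,e)-1)\,\kappa(v_i^e)\big)\Big].$$

The brackets in this sum have disjoint supports, so all entries lie in $[-H,H]$.

A nonnegative integer solution selects one symbol $v_i$ for each $i$ and one tuple $v^e$ for each $e$. If $v_i^e=v_i$ for all $e$ with $i\in E_e$, then the terms involving $w_i$ telescope to the zero vector. Thus every word $v\in\Sigma^k$ gives a solution $x(v)$.

There are no other solutions. To see this, take any solution and use downward induction on $i$. Suppose that the selected symbols agree for all indices larger than $i$. The terms belonging to those indices then cancel. Apply $\Lambda_i$ to the code equations. By (19), the terms belonging to smaller indices vanish, and what remains is

$$\sum_{e:\ i\in E_e}\kappa(v_i^e)=d_i\,\kappa(v_i).$$

By (21), the selected symbols agree for $i$ as well.

Delete redundant rows. Then add new variables with equations $x_j=0$ until there are exactly $m$ independent rows. The solutions are still indexed by $\Sigma^k$, and $b\in\{0,1\}^m$. Since $q\le mH$,

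$$n\le kM+2kM^r+m\le(mH)^C$$

for a constant $C$ depending only on $\varepsilon$.

*Step 5: the size of a formulation.* For a table $\tau$, let $D_\tau$ consist of the columns $(e,v^e)$ for which $(\tau_i(v_i^e))_{i\in E_e}$ violates equation $e$. Then

$$\sum_{j\in D_\tau}x_j(v)=F(\tau(v))\ge1\qquad\text{for all }v\in\Sigma^k,$$

so $D_\tau$ is blocking.

Let $P$ be as in the theorem, for instance $P=P_I(b)$. Suppose that it has an extended formulation of size $\rho-1$, and put $\delta=2^{-m}$. We use Yannakakis's factorization argument [30].

By LP duality, on the solution set of the formulation, $\sum_{j\in D_\tau}x_j-\delta$ equals a nonnegative constant plus a nonnegative combination of the $\rho-1$ slacks. The coefficients depend only on $\tau$. Evaluating at one fixed lift of each $x(v)$ gives a factorization (12). Hence (13) holds.

Since $k\le m$ and $U\ge m^{m/2}$, the quantities $k$, $p^{2k}$ and $1/\delta$ are $U^{o(1)}$. By (20), the first term on the right of (13) is therefore at most $\delta/2$ for large $m$. It follows that

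$$\rho\ \ge\ \frac{\delta\,M^{(1-3\theta)k}}{8k\,p^{2k}}\ \ge\ U^{1-15\theta-o(1)}.$$

For large $m$ this gives $\rho-1\ge U^{1-16\theta}\ge U^{1-\varepsilon}$. $\square$

## References

1. A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, SETH-based lower bounds for Subset Sum and Bicriteria Path, *ACM Trans. Algorithms* **18** (2022), 6:1–6:22.
2. W. Banaszczyk, On series of signed vectors and their rearrangements, *Random Structures Algorithms* **40** (2012), 301–316.
3. I. Bárány and Z. Füredi, Approximation of the sphere by polytopes having few vertices, *Proc. Amer. Math. Soc.* **102** (1988), 651–659.
4. C. Beck and R. Impagliazzo, Strong ETH holds for regular resolution, *Proc. STOC* (2013), 487–494.
5. F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946), 331–332.
6. B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.* **94** (1988), 479–504.
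7. T. M. Chan and Q. He, More on change-making and related problems, arXiv:2110.02503 (2021).
8. W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Programming* **34** (1986), 251–264.
9. D. Dadush, A. Dürr, T. Hamm, J. Schmidt and K. Węgrzycki, A simple algorithm for counting solutions to integer programs, arXiv:2610.19200 (2026).
10. F. Eisenbrand and G. Shmonin, Carathéodory bounds for integer cones, *Oper. Res. Lett.* **34** (2006), 564–568.
11. F. Eisenbrand and R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, *ACM Trans. Algorithms* **16** (2019), 5:1–5:14.
12. E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR Sb.* **64** (1989), 85–96.
13. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas, *SIAM J. Comput.* **45** (2016), 1835–1869.
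14. M. Göös, T. Pitassi and T. Watson, Query-to-communication lifting for BPP, *Proc. FOCS* (2017), 132–143.
15. D. Gribanov, T. Khayaleyev, M. Cherniavskii, M. Klimenko, D. Malyshev and S. Moiseev, Algorithms for standard-form ILP problems via Komlós' discrepancy setting (refined $2^{O(k)}$-analysis), arXiv:2604.09806 (2026).
16. D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* **259** (2001), 613–622.
17. K. Jansen and L. Rohwedder, On integer programming, discrepancy, and convolution, *Math. Oper. Res.* **48** (2023), 1481–1495.
18. D. Knop, M. Pilipczuk and M. Wrochna, Tight complexity lower bounds for integer linear programming with few constraints, *ACM Trans. Comput. Theory* **12** (2020), no. 3.
19. P. K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *Proc. STOC* (2017), 590–603.
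20. J. B. Lasserre, The integer hull of a convex rational polytope, *Discrete Comput. Geom.* **32** (2004), 129–139.
21. J. B. Lasserre, Duality and a Farkas lemma for integer programs, in C. Pearce and E. Hunt (eds.), *Optimization: Structure and Applications* (Springer, New York, 2009), Chapter 2.
22. B. Lindström, On a combinatorial problem in number theory, *Canad. Math. Bull.* **8** (1965), 477–490.
23. R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.* **38** (1990), 127–138.
24. OpenAI, The Euclidean Steinitz–Bergström theorem, preprint (2026), github.com/openai/math.
25. N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
26. L. Rohwedder and K. Węgrzycki, Fine-grained equivalence for problems related to integer linear programming, *Proc. ITCS* (2025), article 83.
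27. G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, *Proc. FOCS* (2008), 593–602.
28. A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).
29. L. A. Wolsey, Integer programming duality: Price functions and sensitivity analysis, *Math. Programming* **20** (1981), 173–195.
30. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* **43** (1991), 441–466.
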